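# Unbiased Causal Learning in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent method for learning the causal order of an additive noise model may still, at every sample size, favour a wrong order over the correct one for some distributions. We ask whether a method can learn without ever being worse than guessing. If the edge functions lie in a finite-dimensional analytic space, it can, although the noise densities are unknown. We give a consistent randomized rule that never favours a wrong order and whose error probability never increases with the sample size. For linear models with $d$ variables it strictly beats guessing from $2d+2$ observations on. With three or more variables, finite dimension is also necessary among convex classes of additive analytic edge functions. For nonparametric smoothness classes we determine how much bias is unavoidable: a consistent method can have bias at most $n^{-\theta_n n}$ if and only if $\theta_n\to0$.

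## 1 Introduction

In an additive noise model (ANM), every variable equals a function of its causes plus independent noise. Outside exceptional cases, such as the linear Gaussian one, the causal structure is then determined by the joint distribution (Shimizu et al., 2006; Hoyer et al., 2009; Peters et al., 2014). Nowzohour and Bühlmann (2013) showed that a penalized likelihood recovers it in the large sample limit, with both the edge functions and the noise densities treated nonparametrically. Related consistency theorems are due to Kpotufe et al. (2014) and Bühlmann et al. (2014).

The simulations of Nowzohour and Bühlmann suggest something that consistency does not imply. Their false decision rate for two variables peaks at about one half near the linear Gaussian model. It is lower elsewhere, and it falls as the sample grows. So the method appears to be at worst a coin toss, and more data appear never to hurt. We ask whether *any* method can have these properties exactly, over a whole model class. Such a guarantee would need no lower bound on nonlinearity, non-Gaussianity or edge strength.

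The answer depends on the edge functions. For finite-dimensional classes both properties can be attained, with no smoothness or moment conditions on the noise (Theorem 1). For infinite-dimensional classes and at least three variables, consistency forces bias (Theorem 2). In smoothness classes the least possible bias is $n^{-o(n)}$, however small the class and however many derivatives it bounds (Theorem 3).

The closest earlier work is by Genin and Mayo-Wilson (2020, 2024), following Kelly and Mayo-Wilson (2010). For linear non-Gaussian models (LiNGAM) and every $\delta>0$, they obtain consistent methods that may abstain and that misorient an edge with probability below $\delta$ at all sample sizes. They also study progressive methods, whose success probability never drops by more than $\delta$. For noise with densities, our comparison with guessing and our monotonicity need no such tolerance. Wang, Kolar and Drton (2025) give asymptotic confidence sets for causal orders, and Prakash et al. (2026) review the available guarantees. McCormack (2025) studies when unbiased tests exist in multinomial models.

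Several of our tools are borrowed. Obtaining unbiased tests by reduction to a binomial experiment goes back to Lehmann (1951). Removing regression coefficients by a cyclic shift is due to Lei and Bickel (2021); here we also need the converse, that the resulting symmetry characterizes the model. Random analytic features come from Chwialkowski et al. (2015), and comparison within small cells is as in Kim et al. (2022). Our lower bound hides a confounder in the fine structure of an observed variable, as do Shah and Peters (2020). Smoothness bounds ordinarily defeat that construction, and we get past them by analytic continuation.

Section 2 gives the definitions and the rule, Section 3 the results, and Section 4 the remaining questions. The proofs are in the appendix.

## 2 The Method

### 2.1 Notation and Definitions

A *model class* $\mathcal M$ consists of a set $\mathcal P^\epsilon$ of densities on $\mathbb R$ and sets $\mathcal F_q$ of functions on $\mathbb R^q$, for $1\le q<d$. An order $\pi$ of the variables is *correct* for a density $p$ if $p$ is generated by

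$$X_{\pi(1)}=\epsilon_1,\qquad X_{\pi(q+1)}=f_q(X_{\pi(1)},\dots,X_{\pi(q)})+\epsilon_{q+1},$$

with $f_q\in\mathcal F_q$ and independent noise terms whose densities lie in $\mathcal P^\epsilon$. We write $p\in\mathcal M$ if some order is correct.

An order is *wrong* if no such representation exists, even with arbitrary measurable functions and arbitrary noise. Equivalently, the conditional laws of some variable given its predecessors are not almost surely translates of one law. (When they are, a conditional median serves as the edge function.)

A *rule* $\hat\pi_n$ is a possibly randomized map from $n$ i.i.d. observations to an order. Its *bias* is

$$b_n=\sup\Big\{\big[P_p(\hat\pi_n=\pi')-P_p(\hat\pi_n=\pi)\big]_+ :\ p\in\mathcal M,\ \pi\text{ correct},\ \pi'\text{ wrong}\Big\}.$$

The rule is *unbiased* if $b_n=0$, and *strictly unbiased* if all the differences in brackets are negative. For $d=2$ these mean that the false decision rate is at most, respectively below, one half on every identifiable model. A sequence of rules is *consistent* if $P_p(\hat\pi_n\text{ is wrong})\to0$ for every $p\in\mathcal M$.

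Call $p$ a *tie* for $\pi,\pi'$ if it is a total variation limit of densities for which $\pi$ is correct and $\pi'$ wrong, and also of densities with the roles exchanged. Output probabilities are continuous in total variation, so at a tie

$$|P_p(\hat\pi_n=\pi)-P_p(\hat\pi_n=\pi')|\le b_n. \tag{1}$$

The same continuity explains why we consider orders rather than graphs. An unbiased graph estimator could not prefer the empty graph to a one-edge graph under independence, so it could not be consistent.

### 2.2 Exactly calibrated scores

Suppose each $\mathcal F_q$ is a vector space of dimension $r_q\le r$. Take $N=r_q+1$ observations $(z_i,y_i)$ of a predictor $Z\in\mathbb R^q$ and a response $Y$, with indices read modulo $N$. Let $Q_z$ be the orthogonal projection onto

$$V(z)=\Big\{v\in\mathbb R^N:\ \sum_i (v_i-v_{i-1})f(z_i)=0\ \text{ for all } f\in\mathcal F_q\Big\}.$$

With $y^+=(y_2,\dots,y_N,y_1)$, put

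$$A=(z,Q_zy),\qquad B=(z,Q_zy^+). \tag{2}$$

For an order $\pi$, let $A_{\pi,q},B_{\pi,q}$ be these vectors for the response $X_{\pi(q+1)}$ and its predecessors. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_{d-1}$ of the matching dimensions, once and for all. The rule has three steps.

1. Cut the sample into consecutive blocks of size $r+1$, discarding the remainder. Assign each block independently to a uniformly random order.
2. From each block assigned to $\pi$, draw a sign $\xi\in\{-1,1\}$ with conditional mean
$$\frac1{d-1}\sum_{q=1}^{d-1}\Big(e^{-\|A_{\pi,q}-\omega_q\|^2}-e^{-\|B_{\pi,q}-\omega_q\|^2}\Big).$$
The $q$th term uses the first $r_q+1$ observations of the block.
3. Score $\pi$ by the randomized two-sided binomial p-value $U_\pi$ for fairness of its signs. Return the order with the largest score.

Explicitly, suppose there are $K$ signs with sum $s$, and let $S_K$ be a sum of $K$ fair signs. Then $U_\pi=P(|S_K|>|s|)+W_\pi P(|S_K|=|s|)$, where the $W_\pi$ are independent and uniform on $[0,1]$. We write $\Delta_\pi(\omega)=E[\xi\mid\omega]$ for the mean of a sign assigned to $\pi$.

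As an example, take two variables and affine edge functions. A block has three observations, and $V(z)$ is the plane orthogonal to $(z_1-z_2,z_2-z_3,z_3-z_1)$. At $n=6$, Lemma 3 and equation (7) below give the false decision rate

$$\tfrac12-\tfrac1{16}E\,\Delta_{\pi'}(\omega)^2,$$

where $\pi'$ is the backward order. This is below one half for every identifiable linear model.

## 3 Theoretical Results

Each result uses one of the following assumptions.

**(A1) Finite dimension.** Each $\mathcal F_q$ is a vector space of real-analytic functions that contains the constants, with $2\le r_q\le r$. The set $\mathcal P^\epsilon$ consists of all almost everywhere positive densities. Alternatively, each $\mathcal F_q$ is the space of affine functions, $r=d$, and $\mathcal P^\epsilon$ consists of all densities.

**(A2) Convex additive class.** The edge functions are the sums $\sum_j g_j(x_j)$ with $g_j\in\mathcal G$. Here $\mathcal G$ is a convex set of real-analytic functions on $\mathbb R$ containing zero and a nonconstant function. The set $\mathcal P^\epsilon$ consists of all almost everywhere positive densities.

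**(A3) Smoothness.** There are $L,\beta\ge0$ and $0<\alpha\le1$ such that every edge function satisfies
$$|f(z)-f(z')|\le L(1+\|z\|)^\beta\|z-z'\|^\alpha\quad\text{for }\|z-z'\|\le1.$$

**(A4) Richness.** For some integer $m\ge1$ and some $0<\varepsilon<1$, let
$$\mathcal B=\{f\in C_c^\infty(\mathbb R):\ \|f^{(j)}\|_\infty\le\varepsilon\text{ for }0\le j\le m\}.$$
Each $\mathcal F_q$ contains the functions $f(x_i)$ and $f(x_i)+w(x_i)x_j$ for $f,w\in\mathcal B$ and $i\ne j$. The set $\mathcal P^\epsilon$ contains $N(0,\sigma^2)$ for $1-\varepsilon\le\sigma^2\le1$.

Assumption (A1) covers LiNGAM and polynomial models. Assumption (A2) allows any dimension, and allows $\mathcal G$ to be arbitrarily small. The last two assumptions hold together, for example, for the class of all edge functions with gradient bounded by $1+\|z\|$.

**Theorem 1.** *Assume (A1), and let $\hat\pi_n$ be the rule of Section 2.2. Let $\pi$ be correct for $p$.*

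1. *For every $n$ and every order $\pi'$, we have $P_p(\hat\pi_n=\pi)\ge P_p(\hat\pi_n=\pi')$. The inequality is strict if $\pi'$ is not correct and $n\ge2r+2$.*
2. *The probability $P_p(\hat\pi_n=\pi)$ is nondecreasing in $n$. Its limit is the reciprocal of the number of correct orders.*

Thus the probability of returning a correct order increases to one. Strict unbiasedness holds from $2d+2$ observations on for LiNGAM, and from ten on for two variables with a cubic edge function. The proof also shows that $\{\pi:U_\pi>u\}$ contains each correct order with probability exactly $1-u$.

**Remark 1.** The rule can be adapted to orient a single pair $X_j,X_k$, which is the problem of Genin and Mayo-Wilson. Multiply one sign from each order placing $j$ before $k$, using disjoint blocks. By Lemma 2, for almost every $\omega$ the product is fair exactly when one of these orders is correct. Do the same for the opposite orientation, and apply step 3 to the two resulting sequences. Whenever the correct orders agree on the pair, the proof of Theorem 1 shows that the error probability is at most one half and decreases to zero.

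**Theorem 2.** *Assume (A2) and $d\ge3$, and let $D=\dim\operatorname{span}\mathcal G$. If $n\le D$, an unbiased rule gives equal probability to all orders with the same first variable, under every density on $\mathbb R^d$.*

*Consequently, a consistent sequence of unbiased rules exists if and only if $D<\infty$. In that case the least sample size admitting a strictly unbiased rule lies between $D+1$ and $2(d-1)D+4$.*

For smoothness classes we can say how much bias is needed.

**Theorem 3.**

1. *Assume (A3). For every positive sequence $\theta_n\to0$ there is a consistent sequence of rules with $b_n\le n^{-\theta_n n}$ for all large $n$.*
2. *Assume (A4) and $d\ge3$. For every consistent sequence of rules and every $\theta>0$, we have $b_n\ge n^{-\theta n}$ for all large $n$.*

The models required by (A4) have Gaussian tails. For large $m$, their log-densities form a bounded set in a weighted Sobolev space of the kind used by Nowzohour and Bühlmann. The regularity conditions behind the consistency of penalized likelihood therefore do not remove the obstruction.

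**Remark 2.** The condition $d\ge3$ cannot be dropped from the second part. Take $d=2$, Gaussian noise, and all continuously differentiable edge functions. In Section 2.2 use instead $A=(x_1,x_2,x_3)$ and $B=(2\bar x-x_i)_{i\le3}$, formed from three observations of the putative cause. By the Darmois–Skitovich theorem, these have the same law exactly when that variable is Gaussian. If the effect $f(X)+\epsilon$ is Gaussian, Cramér's theorem makes $f(X)$ Gaussian or constant (see Kagan et al., 1973, for both theorems). A nondegenerate Gaussian has a bounded density, which rules out a zero of $f'$. So $f$ is constant or strictly monotone, and in either case it is affine. Hence wrong orders produce unfair signs, and the proof of Theorem 1 applies.

## 4 Conclusions

A causal learning method can be consistent, never worse than guessing, and never harmed by more data, without knowledge of the noise distributions. With at least three variables, in the classes studied here, this is possible precisely for finite-dimensional edge functions. In smoothness classes some bias is unavoidable, but it can be made smaller than any exponential.

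Our rules establish what is possible and are not designed for efficiency: they randomize, and they divide the data among all $d!$ orders. We have not determined the exact sample size in Theorem 2. We also do not know whether a consistent rule can be exactly unbiased for two variables under (A3), when the edge functions and the noise are both nonparametric.

## Appendix A. Proof of Theorem 1

We first show that the symmetry between the vectors in (2) characterizes additive noise. Write $\varphi_z(s)=E[e^{\mathrm isY}\mid Z=z]$.

**Lemma 1.** *Let $Z$ have a density and let $\mathcal F_q$ be as in (A1).*

1. *If $Y-f(Z)$ is independent of $Z$ for some $f\in\mathcal F_q$, then $A$ and $B$ have the same law.*
2. *If $A$ and $B$ have the same law, there are $f\in\mathcal F_q$ and an open interval $I\ni0$ such that the functions $\chi_z(s)=e^{-\mathrm isf(z)}\varphi_z(s)$ agree on $I$ for almost all $z$.*
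3. *If in addition the density of $Z$ is almost everywhere positive, then $Y-f(Z)$ is independent of $Z$.*

*Proof.* For part 1, the vector $(f(z_i)-f(z_{i+1}))_i$ is orthogonal to $V(z)$. Hence $f$ contributes equally to $A$ and $B$. The law of the noise vector is invariant under the cyclic shift.

For part 2, equality of laws implies that, for almost every tuple $(z_1,\dots,z_N)$,

$$\prod_i\varphi_{z_i}(v_i)=\prod_i\varphi_{z_i}(v_{i-1})\qquad\text{for all }v\in V(z). \tag{3}$$

Call $N-1$ points *unisolvent* if evaluation at them maps $\mathcal F_q$ bijectively onto $\mathbb R^{N-1}$. The corresponding determinant is analytic and not identically zero, so almost all choices are unisolvent. Call a tuple *good* if any $N-1$ of its points are unisolvent and (3) holds for all its rearrangements. Almost every tuple is good.

For a good tuple there is a unique relation $\sum_i\lambda_if(z_i)=0$ on $\mathcal F_q$ with $\lambda_1=1$. All $\lambda_i$ are nonzero, and they sum to zero because $\mathcal F_q$ contains the constants. Thus $V(z)$ consists of the vectors

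$$v_i=s+t(\lambda_1+\dots+\lambda_i),\qquad s,t\in\mathbb R. \tag{4}$$

Let $J$ be a symmetric open interval on which no $\varphi_{z_i}$ vanishes. Let $\ell_i$ be the continuous logarithm of $\varphi_{z_i}$ on $J$, with $\ell_i(0)=0$. For $s\in J$ and small $t$, equation (3) and continuity at $t=0$ give

$$\sum_i[\ell_i(v_i)-\ell_i(v_{i-1})]=0. \tag{5}$$

Subtract the same identity for the tuple with $z_1,z_2$ exchanged, exchanging $\lambda_1,\lambda_2$ as well. The terms with $i\ge3$ cancel, and $u=\ell_1-\ell_2$ satisfies

$$u(s+t\lambda_1+t\lambda_2)-u(s+t\lambda_1)-u(s+t\lambda_2)+u(s)=0.$$

Dividing by $t^2$ and letting $t\to0$ gives $u''=0$ in the sense of distributions. Since $u(0)=0$ and $u(-s)=\overline{u(s)}$, the function $u$ is a real multiple of $\mathrm is$. Any two points can be placed first, so $\ell_i(s)=\ell_N(s)+\mathrm ic_is$ on $J$, with real $c_i$. Substitution in (5) yields

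$$\sum_i\lambda_ic_i=0. \tag{6}$$

Now fix $z_2,\dots,z_N$ such that the tuple is good for almost every $z_1$. Let $I$ be a symmetric open interval on which $\varphi_{z_2},\dots,\varphi_{z_N}$ do not vanish. Let $J$ be its largest symmetric open subinterval on which $\varphi_{z_1}\ne0$. We have shown that $|\varphi_{z_1}|=|\varphi_{z_N}|$ on $J$, so $J=I$ by continuity. The numbers $c_2,\dots,c_N$ do not depend on $z_1$. Let $f\in\mathcal F_q$ interpolate them. Then (6) gives $c_1=f(z_1)$, and so $\chi_{z_1}=\varphi_{z_N}$ on $I$. This proves part 2. Denote the common nonvanishing function on $I$ by $\chi$.

For part 3, note that (3) also holds with $\chi_z$ in place of $\varphi_z$. Fix $t\in\mathbb R$ and $z^*\in\mathbb R^q$. Evaluation at $z^*$ is a nonzero functional, so $(z^*,z_3,\dots,z_N)$ is unisolvent for almost all $z_3,\dots,z_N$. Choose such points afresh, so that part 2 holds at each of them and the full tuple is good for almost all $z_1,z_2$.

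As $z_1,z_2\to z^*$, we have $\lambda\to(1,-1,0,\dots,0)$. Taking $s=0$ in (4) then gives $v_1=t$, $v_N=0$ and $v_2,\dots,v_{N-1}\in I$. Cancelling $\prod_{i=2}^{N-1}\chi(v_i)$ in (3) leaves $\chi_{z_1}(t)=\chi_{z_2}(t)$. So $z\mapsto\chi_z(t)$ is almost everywhere constant near each point, and hence on the connected set $\mathbb R^q$. Applying this to all rational $t$ proves independence. ∎

**Lemma 2.** *Assume (A1) and $p\in\mathcal M$. If $\pi$ is correct, then $\Delta_\pi\equiv0$. Otherwise $\Delta_\pi(\omega)\ne0$ for almost every $\omega$.*

*Proof.* The first claim follows from Lemma 1. In general, the $q$th summand of $\Delta_\pi$ is a Gaussian convolution of the difference between the laws of $A_{\pi,q}$ and $B_{\pi,q}$. It is analytic in $\omega_q$ and vanishes at infinity. If $\Delta_\pi$ vanishes on a set of positive measure, each summand therefore vanishes identically, and the two laws agree for every $q$. With positive noise densities, part 3 of Lemma 1 shows that $\pi$ is correct.

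It remains to treat affine functions with arbitrary densities. Let $R$ be the vector of residuals supplied by part 2, with $R_1=X_{\pi(1)}$. By successive conditioning, its characteristic function factorizes near zero. Up to a constant, $R=M\epsilon$, where $M$ is invertible and $\epsilon$ is the noise of a correct representation.

Let $\ell_j$ be the local logarithm of the characteristic function of $\epsilon_j$. Take a mixed distributional derivative of the logarithm of the factorization, and change coordinates to $u=M^\top s$. Near zero this gives

$$\sum_jM_{kj}M_{lj}\,\ell_j''(u_j)=0\qquad(k\ne l).$$

If column $j$ of $M$ has two nonzero entries, then $\ell_j''$ is constant near zero, so $\epsilon_j$ is Gaussian. The displayed identity says that the total contribution of these columns has uncorrelated, hence independent, coordinates. Every other column affects only one coordinate. Thus $R$ has independent coordinates and $\pi$ is correct. ∎

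**Lemma 3.** *Let $G_{K,\Delta}$ be the distribution function of the p-value in step 3, computed from $K$ i.i.d. signs with mean $\Delta$. For $0<u<1$:*

1. *$G_{K,\Delta}(u)=u$ if $\Delta=0$ or $K\le1$, and $G_{2,\Delta}(u)=u+\Delta^2\min(u,1-u)$.*
2. *$G_{K,\Delta}(u)$ is nondecreasing in $K$, and it tends to one if $\Delta\ne0$.*

*Proof.* The first part is a direct calculation, since two signs agree with probability $(1+\Delta^2)/2$.

For the second, test fair signs against the equal mixture of the product laws with means $\Delta$ and $-\Delta$. The likelihood ratio is nondecreasing in the absolute sum. By the Neyman–Pearson lemma, $\{U\le u\}$ is most powerful at level $u$, and by symmetry its power is $G_{K,\Delta}(u)$. A test that ignores the last sign cannot do better, which proves monotonicity. The limit follows from the law of large numbers. ∎

*Proof of Theorem 1.* Condition on $\omega$ and on an infinite sequence of block assignments, used for all $n$. The scores are then independent and continuous, with distribution functions $G_\sigma(u)\ge u$. Scores of correct orders are uniform. For correct $\pi$, therefore,

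$$P(\hat\pi_n=\pi)=\int_0^1\prod_{\sigma\ne\pi}G_\sigma(u)\,du. \tag{7}$$

This is nondecreasing in $n$ by Lemma 3. Almost surely every order receives infinitely many blocks. If there are $c$ correct orders, Lemmas 2 and 3 give the limit $\int_0^1u^{c-1}du=1/c$.

For $\pi'\ne\pi$, put $H=\prod_{\sigma\ne\pi,\pi'}G_\sigma$. The function $uH(u)$ is nondecreasing and $U_{\pi'}$ is stochastically at most uniform. Hence

$$P(\hat\pi_n=\pi)=\int_0^1G_{\pi'}H\,du\ \ge\ \int_0^1uH(u)\,du\ \ge\ E[U_{\pi'}H(U_{\pi'})]=P(\hat\pi_n=\pi').$$

If $\pi'$ is not correct and has at least two blocks, the first inequality is strict for almost every $\omega$. It has two blocks with positive probability once $n\ge2r+2$. Averaging over the conditioning finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $\gamma$ be the standard Gaussian density, and fix a nonconstant $g\in\mathcal G$. Let $\nu$ be any positive density that is continuous except for a jump at zero. For fixed $a$ and $\eta>0$, consider the densities in $x$ proportional to

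$$\nu(x-a)\,\gamma(y-\eta g(x)),\qquad y\in\mathbb R. \tag{8}$$

They are distinct and have their only jump at the same point. So no two are translates of each other.

Let $\pi\ne\pi'$ both begin with $X_1$, say. Give $X_1$ any positive density $\mu$, and set

$$X_j=f_j(X_1)+\epsilon_j\qquad(j\ge2),$$

with $f_j\in\mathcal G$ and standard Gaussian noise. This law is a tie. To see this, choose $j$ before $k$ in $\pi$ but after $k$ in $\pi'$. Add $\eta g(X_j)$ to $X_k$, and give $\epsilon_j$ the density $\nu$. Then $\pi$ is correct, while (8) shows that $\pi'$ is wrong. Now let $\eta\to0$ and $\nu\to\gamma$ in $L^1$. The argument is symmetric in the two orders.

For an unbiased rule, let $\psi$ be the conditional probability of returning $\pi$ given the data, minus that of returning $\pi'$. Average $\psi$ over permutations of the observations, which leaves its expectation unchanged. By (1), $E\psi=0$ under all the laws above.

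Write $z=(z_1,\dots,z_n)$ for the observations of $X_1$. For fixed $f_2,\dots,f_d$, the bounded symmetric function $E[\psi\mid z]$ integrates to zero against every $\mu^{\otimes n}$. Positive densities are dense among all densities, so polarization shows that it vanishes almost everywhere.

Choose linearly independent $g_1,\dots,g_n\in\mathcal G$. Let each $f_j$ range over their combinations with positive rational coefficients of sum less than one. By analyticity, the matrix $(g_i(z_l))$ is invertible for almost every $z$. Hence, for almost every $z$, the Gaussian convolution of $\psi(z,\cdot)$ vanishes on a dense subset of an open set in $\mathbb R^{n(d-1)}$. Being analytic, it vanishes everywhere. Gaussian convolution is injective on bounded functions, so $\psi=0$ almost everywhere. This is the first claim.

Next let $X_1,X_2$ be independent with density $\nu$, and let $X_3=g(X_1)+g(X_2)+\epsilon_3$ with standard Gaussian noise. Let any further variables be independent Gaussians. By (8), an order is wrong unless $X_3$ follows both $X_1$ and $X_2$. So at least half of the orders with any given first variable are wrong. For $n\le D$, an unbiased rule therefore errs on this model with probability at least one half, and it is not strictly unbiased. This gives the lower bound, and the impossibility when $D=\infty$.

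If $D<\infty$, the class is contained in one satisfying (A1) with $r\le(d-1)D+1$. Theorem 1 then applies. ∎

## Appendix C. Proof of Theorem 3

For the upper bound we construct signs that are nearly fair under a correct order. We then modify a rejection event so that its dependence on their means cancels to high order. The modification uses the familiar duality between low-degree polynomials and bounded independence (compare Bogdanov et al., 2016).

**Lemma 4.** *Let $\mathcal E\subseteq\{-1,1\}^K$ have uniform probability at most $a$, and let $\ell\ge0$ be an integer with $e^\ell\sqrt a\le1$. There is a function $\psi$ with $\|\psi-1_{\mathcal E}\|_\infty\le e^\ell\sqrt a$ such that*
$$|E\psi(\xi)|\le2^{1+K/2}\delta^{\ell+1}$$
*whenever the signs $\xi_i$ are independent and $|E\xi_i|\le\delta\le1$.*

*Proof.* Under the uniform law, every polynomial $T$ of degree at most $\ell$ satisfies $\|T\|_2\le e^\ell\|T\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence $|E[1_{\mathcal E}T]|\le e^\ell\sqrt a\,\|T\|_1$. By the Hahn–Banach theorem there is $h$ with $\|h\|_\infty\le e^\ell\sqrt a$ such that $\psi=1_{\mathcal E}-h$ is orthogonal to all these polynomials. For independent signs, its Walsh expansion gives

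$$E\psi(\xi)=\sum_{|S|>\ell}\hat\psi(S)\prod_{i\in S}E\xi_i.$$

Finally, $\sum_S|\hat\psi(S)|\le2^{K/2}\|\psi\|_2\le2^{1+K/2}$. ∎

For $v\in\mathbb Q^k$ with $\sum_iv_i=0$ and $\vartheta\in\{0,\pi/2\}$, put

$$\zeta(y_1,\dots,y_k)=\frac{\cos(v\cdot y-\vartheta)}{1+\|v\|_1}.$$

Let $\bar\zeta(z)$ be its mean when the arguments are drawn independently from the law of $Y$ given $Z=z$.

**Lemma 5.** *If $\operatorname{Cov}(1_J(Z),\bar\zeta(Z))=0$ for all such $\zeta$ and all dyadic cubes $J$, then the conditional laws of $Y$ are almost surely translates of one law.*

*Proof.* Each $\bar\zeta$ is almost surely constant. Outside one null set, $\prod_i\varphi_z(v_i)$ is therefore independent of $z$ for all $k$ and all rational $v$ of sum zero. By continuity the same holds for real $v$. Thus, for an i.i.d. sequence from the conditional law, the distribution of $(Y_i-Y_1)_{i\ge2}$ does not depend on $z$. The empirical measure of this sequence converges almost surely to a translate of the conditional law, which proves the claim. ∎

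For the lower bound we need a quantitative form of analytic continuation.

**Lemma 6.** *Let $G$ be entire and real on $\mathbb R$. Suppose that $G(1)\ge\frac12$ and $|G(t)|\le M$ for $|t|\le4$. Put $\ell=\lceil\log_2(4M)\rceil$. Then, for $0<\rho\le1$,*
$$\max_{[-\rho,\rho]}|G|\ge\tfrac14(\rho/2)^\ell.$$

*Proof.* Let $T$ be the Taylor polynomial of degree $\ell$. Cauchy's estimates give $|G(t)-T(t)|\le\frac13M(|t|/4)^\ell$ for $|t|\le1$. The extremal property of Chebyshev polynomials gives $|T(1)|\le(2/\rho)^\ell\max_{[-\rho,\rho]}|T|$. Together,

$$\tfrac12\le(2/\rho)^\ell\max_{[-\rho,\rho]}|G|+M2^{-\ell},$$

and $M2^{-\ell}\le\frac14$. ∎

*Proof of Theorem 3, part 1.* Put $c=\alpha/(8d)$. Choose $\tau_n\to0$ with
$$\tau_n^2\ge\max\{16\theta_n/c,\ (\log n)^{-1/2}\}.$$
Give each order two parts of the sample, all disjoint, each consisting of $n'=\lfloor n/(4\,d!)\rfloor$ pairs of observations. We first describe a statistic computed on one part for an order $\pi$.

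*The signs.* Enumerate the triples $(q,\zeta,J)$ by $j=1,2,\dots$, where $1\le q<d$ and $J$ is a dyadic cube in $\mathbb R^q$. Reserve $\lfloor2^{-j}n'\rfloor$ pairs for the $j$th triple. For that triple, let $Y=X_{\pi(q+1)}$, let $Z$ be its predecessors, and let $k$ be the number of arguments of $\zeta$.

Choose a power of two $h$ with $n^{-1/(4d)}\le h<2n^{-1/(4d)}$. The *cells* are the dyadic cubes of side $h$ inside $[-\log n,\log n]^q$. Label each pair by the cells $(C,C')$ containing its two predictors, and discard it if either predictor is in no cell. Arrange pairs with the same label into groups of $k$ in order of appearance, discarding leftovers. A group has response vectors $y,y'\in\mathbb R^k$. From it, draw a sign with conditional mean

$$\tfrac12\,1\{C\subseteq J\}\,[\zeta(y)-\zeta(y')].$$

Given all labels, the signs from all groups and all triples are independent. Let $S_j$ be the sum of the signs for triple $j$, and let $\mathcal E$ be the event that $|S_j|\ge\tau_nn$ for some $j$.

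*Correct orders.* The function $\zeta$ is invariant under a common shift of its arguments, and is 1-Lipschitz in the maximum norm. Suppose $\pi$ is correct. Then the mean of $\zeta(y)$ given the labels differs from $E\zeta(\epsilon_1,\dots,\epsilon_k)$, for independent copies of the noise, by at most the oscillation of the edge function on $C$. The same holds for $y'$ and $C'$. By (A3), every sign has mean at most $n^{-c}$ in absolute value given the labels. This holds for all large $n$, uniformly over $\mathcal M$ and the labels.

*Wrong orders.* If $\pi$ is wrong, Lemma 5 gives a triple $j$ with $\operatorname{Cov}(1_J(Z),\bar\zeta(Z))\ne0$. It has $O(\sqrt n\log^{2d}n)$ labels, so there are only $o(n)$ leftovers. By martingale convergence, the characteristic function of $Y$ given the cell of $Z$ converges almost surely to $\varphi_Z$ at each $v_i$. The weak law of large numbers now shows that $S_j/n$ converges in probability to a positive multiple of

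$$E\big[1_J(Z)(\bar\zeta(Z)-\bar\zeta(Z'))\big]=\operatorname{Cov}(1_J(Z),\bar\zeta(Z)),$$

where $Z'$ is an independent copy of $Z$. Hence $P(\mathcal E)\to1$.

*Cancellation.* For fair signs, Hoeffding's inequality gives $P(\mathcal E)\le2ne^{-\tau_n^2n/2}$, whatever the labels. Given the labels, apply Lemma 4 with $\ell=\lfloor\tau_n^2n/8\rfloor$. For large $n$ we obtain a statistic $\psi_\pi$ with

$$|\psi_\pi-1_{\mathcal E}|\le\eta_n:=\sqrt{2n}\,e^{-\tau_n^2n/8}\to0.$$

For a wrong order, $E\psi_\pi\to1$. For a correct order, since $\tau_n^2\log n\to\infty$,

$$|E\psi_\pi|\le2^{1+n/2}n^{-c\tau_n^2n/8}\le n^{-\theta_nn}$$

for all large $n$. The middle expression also tends to zero.

*The rule.* Let $\psi_\pi'$ be the independent copy computed from the second part. Reject each order $\pi$ independently with conditional probability

$$\frac{\psi_\pi\psi_\pi'+3\eta_n}{1+6\eta_n}\in[0,1].$$

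Return a uniformly chosen unrejected order, or a uniformly chosen order if all are rejected. The rejections are independent, with probabilities $a_\pi=((E\psi_\pi)^2+3\eta_n)/(1+6\eta_n)$. These tend to zero for correct orders and to one for wrong orders, so the rule is consistent.

Let $T$ count the unrejected orders other than $\pi,\pi'$. For correct $\pi$,

$$P(\hat\pi_n=\pi')-P(\hat\pi_n=\pi)=(a_\pi-a_{\pi'})\,E\frac1{1+T}\le(E\psi_\pi)^2\le n^{-\theta_nn}.\qquad∎$$

*Proof of Theorem 3, part 2.* Call three of the variables $Z,X,Y$. Throughout, $Z$ is standard Gaussian and any further variables are independent standard Gaussians. Let $F_n(p)$ be the probability that $\hat\pi_n$ puts the three variables in the order $(Z,X,Y)$, minus the probability of $(Z,Y,X)$.

*A model on which $F_n\to1$.* Fix a small $\kappa>0$ and a nonzero $w\in\mathcal B$ with $\|w\|_\infty\le\kappa$. Let $p^*$ be given by

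$$X=w(Z)+\epsilon_1,\qquad Y=w(Z)X+\epsilon_2,$$

with standard Gaussian noise. An order with $X$ last among the three is wrong, because the variance of $X$ given $Z,Y$ is the nonconstant function $1/(1+w(Z)^2)$.

The densities of $Z$ given $X$, or given $X,Y$, are proportional to $\gamma$ outside the support of $w$. If they were translates of each other, the shifts would be zero and $Z$ would be independent of $X$. This is false. Thus every relative order except $(Z,X,Y)$ is wrong, and consistency gives $F_n(p^*)\to1$.

Given $Z=z$, the pair $(X,Y)$ is Gaussian with mean and covariance

$$\mu(z)=\begin{pmatrix}w(z)\\w(z)^2\end{pmatrix},\qquad \Sigma(z)=\begin{pmatrix}1&w(z)\\w(z)&1+w(z)^2\end{pmatrix}.$$

Put $\sigma^2=1-2\kappa$, taking $\kappa$ small enough that $\sigma^2\ge\max(1-\varepsilon,\frac12)$. The matrix $\Gamma(z)=\Sigma(z)-\sigma^2\mathrm{Id}$ has eigenvalues in $[0,4\kappa]$.

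*A family of ties.* Let $p_{f,g}$ be given by $X=f(Z)+\sigma\epsilon_1$ and $Y=g(Z)+\sigma\epsilon_2$. Suppose $f,g\in\mathcal B$. Adding $\eta w(Z)X$ to $Y$, for small $\eta>0$, keeps $(Z,X,Y)$ correct. It makes $(Z,Y,X)$ wrong, since $\operatorname{Var}(Y\mid Z)$ becomes nonconstant. The same holds with $X$ and $Y$ exchanged. Summing (1) over the positions of the other variables gives

$$|F_n(p_{f,g})|\le d!\,b_n\qquad(f,g\in\mathcal B). \tag{9}$$

*Imitating $p^*$ with rough functions.* Partition $[-n,n]$ into intervals $I$ of length $n^{-3}$, with midpoints $z_I$. Choose $\phi_I\in C_c^\infty(I)$ with values in $[0,1]$, equal to one except within $n^{-5}$ of the endpoints. We can arrange that $\|\phi_I^{(j)}\|_\infty=O(n^{5j})$ for $j\le m$. Draw independent vectors $V_I\sim N(\mu(z_I),\Gamma(z_I))$, and set

$$(f,g)=\sum_IV_I\phi_I.$$

With probability $1-O(1/n)$, the $n$ observations of $Z$ fall in distinct intervals, at points where the corresponding $\phi_I$ equals one. Given such observations, and averaged over the $V_I$, the pairs $(X_i,Y_i)$ are independent with laws $N(\mu(z_I),\Sigma(z_I))$. Each is within $O(n^{-3})$ in total variation of the corresponding conditional law under $p^*$. Therefore

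$$E\,F_n(p_{f,g})=F_n(p^*)+O(1/n)\to1.$$

Since $F_n\le1$, we have $F_n(p_{f,g})\ge\frac12$ with probability tending to one. Also $\max_I\|V_I\|\le n$ with probability tending to one.

For small $\kappa$ there is an absolute constant $C$ with $Ee^{16\|V_I\|^2}\le1+C\kappa$. Put

$$\Lambda=\int e^{16(f(z)^2+g(z)^2)}\gamma(z)\,dz.$$

Markov's inequality applied to $\Lambda-1\ge0$ shows that $\Lambda\le1+2C\kappa$ with probability at least one half. For each large $n$, fix a realization $(f,g)$ with all three properties.

*Continuation in the amplitude.* Let $G(t)=F_n(p_{tf,tg})$. Since $f,g$ are bounded, the formula for the density $p_{tf,tg}$ defines an entire $L^1$-valued function of $t$. For $|t|\le4$ its norm is

$$\int\exp\Big(\frac{(\operatorname{Im}t)^2(f(z)^2+g(z)^2)}{2\sigma^2}\Big)\gamma(z)\,dz\le\Lambda.$$

Now $F_n$ integrates a function bounded by one against the $n$-fold product density. Hence $G$ is entire, and $|G(t)|\le e^{2C\kappa n}$ for $|t|\le4$. Moreover $G(1)\ge\frac12$.

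For large $n$ and real $|t|\le\rho:=n^{-5m-2}$, the functions $tf,tg$ lie in $\mathcal B$. Inequality (9) and Lemma 6 yield

$$d!\,b_n\ge\tfrac14(\rho/2)^\ell,\qquad \ell\le3C\kappa n+3.$$

Consequently,

$$\limsup_{n\to\infty}\frac{\log(1/b_n)}{n\log n}\le3C\kappa(5m+2).$$

Since $\kappa$ can be arbitrarily small, the theorem follows. ∎

## References

- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- P. Bühlmann, J. Peters and J. Ernest (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42.
- K. Chwialkowski, A. Ramdas, D. Sejdinovic and A. Gretton (2015). Fast two-sample testing with analytic representations of probability measures. *NIPS*.
- K. Genin and C. Mayo-Wilson (2020). Statistical decidability in linear, non-Gaussian causal models. *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*.
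- K. Genin and C. Mayo-Wilson (2024). Success concepts for causal discovery. *Behaviormetrika* 51.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf (2009). Nonlinear causal discovery with additive noise models. *NIPS* 21.
- A. Kagan, Yu. Linnik and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- K. Kelly and C. Mayo-Wilson (2010). Causal conclusions that flip repeatedly and their justification. *UAI*.
- I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.
- S. Kpotufe, E. Sgouritsa, D. Janzing and B. Schölkopf (2014). Consistency of causal inference under the additive noise model. *ICML*.
- E. Lehmann (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22.
- L. Lei and P. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.
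- A. McCormack (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
- C. Nowzohour and P. Bühlmann (2013). Score-based causal learning in additive noise models. arXiv:1311.6359.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- J. Peters, J. Mooij, D. Janzing and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- S. Prakash, F. Xia and E. Erosheva (2026). Statistical inference for bivariate functional causal discovery. arXiv:2609.16562.
- R. Shah and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- S. Shimizu, P. Hoyer, A. Hyvärinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Y. S. Wang, M. Kolar and M. Drton (2025). Confidence sets for causal orderings. *J. Amer. Statist. Assoc.*
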